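# Computing singular vectors and eigenvectors with high-precision error bounds using working-precision Jacobi rotations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mixed-precision Jacobi algorithms analyzed by Zhou, Tisseur, and Webb apply a preconditioner at a high precision $u_h$ and rotate at the working precision $u$. Their error bounds for vectors assume a simple spectrum and contain $u$ times a scaled condition number divided by a relative gap. We give variants, still with every Jacobi rotation at precision $u$, whose error in a $k$-dimensional subspace is at most $2\sqrt k\,u$ plus a term of order $u_h\kappa$ divided by the relative gap. Here $\kappa$ is the scaled condition number of the input. The bounds cover singular subspaces of matrices of full column rank and invariant subspaces of positive definite matrices, with arbitrary multiplicities. They require $u$ and $u_h\kappa$ to be small in terms of the dimensions and the number of passes. That number multiplies the second term and is logarithmic in the unscaled condition number and in $1/u_h$. If $u\kappa$ is also small, one pass after preconditioning gives the bound with $u^2+u_h$ in place of $u_h$, up to a factor polynomial in the dimension and logarithmic in $1/u$. For symmetric matrices with a backward stable eigendecomposition at hand, we also prove an absolute-gap bound that needs only one high-precision matrix product. A $2\times2$ example shows that the original algorithms do not satisfy these bounds.

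## 1. Introduction

Jacobi's method for positive definite eigenproblems and the one-sided method for the singular value decomposition (SVD) satisfy error bounds governed by scaled condition numbers and relative gaps [4], [6], [12]. The mixed-precision versions in [10] and [21] apply a preconditioner at a high precision $u_h$ and carry out the rotations at the working precision $u$. Zhou, Tisseur, and Webb [22] analyzed the vectors that these algorithms return. We ask how much more accurate the vectors can be made while all rotations remain at precision $u$.

For matrices $X,Y$ of equal size and full column rank, $\angle(X,Y)$ denotes the largest principal angle between their ranges. Singular values $\sigma_k$ and eigenvalues $\lambda_k$ are in nonincreasing order. For a nonempty proper subset $\mathcal S$ of $\{1,\dots,n\}$, we study
$$\varepsilon(\mathcal S)=\sin\angle(V_{\mathcal S},\widehat V_{\mathcal S}),$$
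where $V_{\mathcal S}$ and $\widehat V_{\mathcal S}$ contain the exact and computed right singular vectors, or eigenvectors, indexed by $\mathcal S$. The relative gaps of [22] extend to sets as
$$\operatorname{svrg}(A,\mathcal S)=\min\Big\{2,\min_{k\in\mathcal S,\,j\notin\mathcal S}\frac{|\sigma_k-\sigma_j|}{\sigma_k}\Big\},\qquad \operatorname{evrg}(A,\mathcal S)=\min_{k\in\mathcal S,\,j\notin\mathcal S}\frac{|\lambda_k-\lambda_j|}{\sqrt{\lambda_k\lambda_j}}.$$
We consider only sets with a positive gap. We write $\kappa_2^D(A)$ for the $2$-norm condition number of $A$ after its columns are normalized. For positive definite $A$, we write $\kappa_2^S(A)$ for the condition number after symmetric scaling to unit diagonal.

For $\mathcal S=\{k\}$, the bound of Demmel and Veselić [4] has the form
$$\varepsilon(\mathcal S)\le p\,u\,\frac{\kappa_2^D(A)}{\operatorname{svrg}(A,\mathcal S)},\tag{1.1}$$
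with a dimension-dependent factor $p$. The main theorem of [22] gives
$$\varepsilon(\mathcal S)\le p\,u\Big(1+\frac{\kappa_2^D(\widetilde A)}{\operatorname{svrg}(A,\mathcal S)}\Big),\tag{1.2}$$
where $\widetilde A$ is the preconditioned matrix. It assumes that the singular values are simple and that all relative gaps exceed a multiple of $u\kappa_2^D(\widetilde A)$. Its hypotheses also imply
$$6nu\,\kappa_2(A)<1,\qquad 4nu_h\kappa_2(A)<u.\tag{1.3}$$
The extension to subspaces is left open in [22].

Our main result, Theorem 2.3, is that a modified algorithm making sufficiently many passes, $r$ in number, satisfies
$$\varepsilon(\mathcal S)\le 2\sqrt{|\mathcal S|}\,u+r\,p\,u_h\frac{\kappa_2^D(A)}{\operatorname{svrg}(A,\mathcal S)}.\tag{1.4}$$
It requires that $A$ have full column rank, that $rpu_h\kappa_2^D(A)\le1$, and that $u$ be small in terms of $n$. The working precision is no longer multiplied by a condition number or divided by a gap.

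Since $\kappa_2^D(A)\le\sqrt n\,\kappa_2(A)$ [9, sect. 7.3], the conditions (1.3) give $u_h\kappa_2^D(A)<u\le u\kappa_2^D(\widetilde A)$. So, up to the factor $rp$, (1.4) is never weaker than (1.2). For well-conditioned matrices its gap term is smaller by the factor $u_h/u$. If $u_h=u^2$, (1.3) holds, and $u$ is small in terms of $n$, then six passes suffice. The theorem also covers clusters, multiple singular values, and matrices with $\kappa_2(A)>1/u$. The change of algorithm is necessary, because the algorithms of [22] can incur an error of order $u$ divided by the relative gap even when $\widetilde A$ is diagonal.

A bound of the form (1.4) follows from (1.1) if the rotations themselves are run at precision $u_h$. The mixed-precision method of Gao, Ma, and Shao [8] is of this kind, in that it ends with Jacobi sweeps in the higher of its two precisions. Shao and Nakatsukasa [17] accelerate such a final stage for clustered eigenvalues. Our algorithms have no such stage.

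The refinement methods of Ogita and Aishima [13], [15] also rely on high-precision matrix products, but their convergence theory depends on absolute gaps. In the form recorded by Terao and Ozaki [19, Thm. 1], the initial eigenvector error must be below $\min_{i\ne j}|\lambda_i-\lambda_j|/(10\sqrt n\|A\|_2)$. Clusters are treated in [14] by detecting them and solving shifted subproblems. The convergence proof below involves no gaps and no cluster detection. Its main new ingredient is Lemma 2.5: if the diagonal is stored separately, the residual of the *computed* product of rotations is of order $u$ times the remaining part of the matrix, and this holds in a scaled norm.

Section 2 treats singular vectors. Section 3 treats eigenvectors and includes a variant with a single high-precision product. Section 4 gives the example that separates the old and new algorithms, and section 5 concludes.

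## 2. Accuracy of the computed singular vectors

We use the standard model of binary floating-point arithmetic without underflow or overflow, with $0<u_h\le u$. Numbers stored at precision $u$ are representable at precision $u_h$. Absolute values and inequalities between matrices are entrywise.

The letter $C$ denotes absolute constants that may change from line to line. They do not depend on the absolute constants $C_1,\dots,C_4$, which are chosen sufficiently large. A quantity is *small* if it is below a suitable absolute constant. For $A\in\mathbb R^{m\times n}$ with $m\ge n\ge2$, put
$$N=\lceil32n^2\ln(4n/u)\rceil,\qquad p_1=C_1nN,\qquad p_2=C_2mn^2.\tag{2.1}$$
Let $\theta$ be the least power of two with $\theta\ge p_1u+p_1^2u_h$, and let $q=\lceil\log u_h/\log\theta\rceil$.

Algorithm 1 is the classical Jacobi method applied to a sum $D+F$ that is never formed. Algorithm 2 uses it to orthogonalize the columns of a factor of $A^TA$.

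> **Algorithm 1.** Jacobi iteration with a frozen diagonal.
>
> **Input:** A diagonal $D$ stored at precision $u_h$, a symmetric $F$ stored at precision $u$, and weights $w_1,\dots,w_n>0$.
>
> **Output:** A matrix $Z$ and a diagonal matrix $\Phi$.
>
> 1. Set $Z=I$ and $\mu_0=\mu(F)$, where $\mu(F)=\max_{a\ne b}|f_{ab}|/\sqrt{w_aw_b}$.
> 2. While $\mu(F)>u\mu_0$, do the following at precision $u$.
>    - Choose $(i,j)$ attaining $\mu(F)$. Set $\beta=f_{ij}$ and $\delta=(d_i-d_j)+(f_{ii}-f_{jj})$, where only $d_i-d_j$ is evaluated at precision $u_h$ and demoted.
>    - Set $t=2\beta\operatorname{sign}(\delta)/(|\delta|+\sqrt{\delta^2+4\beta^2})$, with $\operatorname{sign}(0)=1$, and $c=(1+t^2)^{-1/2}$. Let $G$ equal $I$ except that $g_{ii}=g_{jj}=c$ and $g_{ji}=-g_{ij}=ct$.
>    - Let $F'$ be $F$ with its diagonal and its $(i,j)$ and $(j,i)$ entries set to zero. Replace the off-diagonal part of $F$ by $G^TF'G$, computing one triangle only.
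>    - Set $f_{ii}\leftarrow f_{ii}+t\beta$, $f_{jj}\leftarrow f_{jj}-t\beta$, and $Z\leftarrow ZG$.
> 3. Let $\Phi$ be the diagonal part of $F$.

The quotients that define $\mu$ need only be evaluated to within a factor of $2$.

> **Algorithm 2.** Mixed-precision Jacobi algorithm for singular vectors.
>
> **Input:** $A\in\mathbb R^{m\times n}$ of rank $n$ and a number of passes $r\ge1$.
>
> **Output:** Computed right singular vectors $\widehat V$.
>
> 1. Compute a Householder QR factorization $A=Q_0L^T$ at precision $u_h$.
> 2. Use one of two starts.
>    - *Plain start.* Set $Y=L$ and choose a shift $s$ with $p_1\|L\|_F^2\le s\le2p_1\|L\|_F^2$.
>    - *Preconditioned start.* Demote $L$ and orthogonalize its columns by one-sided Jacobi at precision $u$. Sort them by decreasing norm to obtain $\widetilde Y$. At precision $u_h$, solve $LX=\widetilde Y$, compute a Householder factorization $X=Q'T$ with $T$ lower triangular and $t_{aa}>0$, and solve $YT=\widetilde Y$. Set $s=0$.
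> 3. Make $r$ passes, each consisting of the following.
>    - Form $Y^TY$ at precision $u_h$. Let $D$ be its diagonal part, and let $F$ be its off-diagonal part demoted to precision $u$.
>    - Obtain $Z$ from Algorithm 1 with $w_a=d_a+s$.
>    - At precision $u_h$, form $\widehat Q=Z\sum_{j=0}^{q-1}\binom{-1/2}{j}(Z^TZ-I)^j$ by Horner's rule, and set $Y\leftarrow Y\widehat Q$ and $s\leftarrow\theta s$.
> 4. At precision $u_h$, sort the columns of $Y$ by decreasing norm and normalize them. Demote the result to obtain $\widehat V$.

*Remark 2.1.* Several components are classical. Rutishauser [16] accumulated the diagonal updates separately from the diagonal. Orthogonalizing the columns of a triangular factor is the approach of Veselić and Hari [20] and Drmač and Veselić [6]. Drmač [5] recovered the transformation by a triangular solve, and Björck and Bowie [1] used the binomial series for orthogonalization.

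### 2.1. Assumptions and main result

We say that $Y$ is *within rowwise distance $\zeta$ of $L$* if $Y=(L+\Delta L)Q$, where $Q$ is orthogonal and $\|e_a^T\Delta L\|_2\le\zeta\|e_a^TL\|_2$ for every $a$. Successive distances $\zeta_1,\zeta_2$ combine to at most $(1+\zeta_1)(1+\zeta_2)-1$.

**Assumption 2.2.** We assume

- (C1) $\theta\le1/2$, and
- (C2) $rp_2u_h\kappa_2^D(A)\le1$.

For the preconditioned start we also assume that, for some $p_0$ and some positive diagonal $\widetilde\Sigma$ with nonincreasing entries,
$$\widetilde Y=\widetilde V\widetilde\Sigma\ \text{ is within rowwise distance }p_0u\text{ of }L,\qquad\|\widetilde V^T\widetilde V-I\|_F\le p_0u.\tag{2.2}$$
We then put $p_3=C_3(\sqrt n\,p_0+n^{5/2})$.

Condition (2.2) is the usual guarantee for a converged one-sided Jacobi iteration, with $p_0$ depending on $n$ and the number of sweeps [6], [12]. No other property of that iteration is used.

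**Theorem 2.3.** *Let Assumption 2.2 hold. The output of Algorithm 2 satisfies*
$$\varepsilon(\mathcal S)\le2\sqrt{|\mathcal S|}\,u+(rp_2u_h+\tau)\frac{\kappa_2^D(A)}{\operatorname{svrg}(A,\mathcal S)}\tag{2.3}$$
*in each of the following cases.*

*(a) The plain start is used and $16n\kappa_2(A)^2\theta^{r-1}\le u_h$. Here $\tau=0$.*

*(b) The preconditioned start is used and $p_1p_3u\,\kappa_2^D(A)\le1$. Here $\tau=p_3u(p_1u)^r$.*

*Remark 2.4.* A pass costs at most $q+2$ matrix products of order $n$ at precision $u_h$ and at most $N$ rotations at precision $u$. Suppose that $u_h=u^2$ and $\theta\le u^{4/5}$, which holds for fixed $n$ and sufficiently small $u$. Then $q\le3$, and $r=6$ meets the condition in (a) whenever (1.3) holds. The high-precision work is then $O(mn^2)$, as in [22], though with a larger constant. In case (b), one pass gives $\tau=p_1p_3u^2$, however large $\kappa_2(A)$ is.

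### 2.2. Bounding the error of the computed singular vectors

We use three standard results at a precision $v$, valid when $mnv$ is small [9, sect. 3.5, Thms. 8.5 and 19.4].

- A product $X_1X_2$ with inner dimension $n$ is computed with error at most $Cnv|X_1||X_2|$.
- Substitution for a triangular system $TX=B$ gives $|T\widehat X-B|\le Cnv|T||\widehat X|$.
- Householder QR returns an exact triangular factor of $A+\Delta A$, where $\|\Delta Ae_a\|_2\le Cmnv\|Ae_a\|_2$ for every $a$.

#### 2.2.1. Weighted norms

For $W=\operatorname{diag}(w_a)$, define
$$\|X\|_w=\|W^{-1/2}XW^{-1/2}\|_F,\qquad\nu(X)=\max_\pm\|W^{\pm1/2}XW^{\mp1/2}\|_2.$$
The norm $\nu$ is submultiplicative, with $\nu(I)=1$ and $\nu(X^T)=\nu(X)$. Moreover,
$$\|X_1X_2X_3\|_w\le\nu(X_1)\|X_2\|_w\,\nu(X_3),\qquad\big\||X|\big\|_2\le\nu(|X|)\le\sqrt n\,\nu(X).\tag{2.4}$$
The inequality $\||X|\|_2\le\nu(|X|)$ holds because $|X|$ is at most the average of its two scalings. If $|X_1|\le X_2$, then $X_1$ is no larger than $X_2$ in either norm. Hence the error in a product $X_1X_2$ computed at precision $u_h$ has $\nu$-norm at most $Cn^2u_h\nu(X_1)\nu(X_2)$.

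We also need an identity related to residual bounds for nonorthonormal bases; compare [2]. Let $Z=QH$ be a polar decomposition and let $B,\Lambda$ be symmetric. Put $R=BZ-Z\Lambda$ and $M=Q^TBQ-\Lambda$. Then $Q^TR=MH+\Lambda H-H\Lambda$, and adding the transpose gives
$$HM+MH=Q^TR+R^TQ.\tag{2.5}$$
We write $[D,X]=DX-XD$.

#### 2.2.2. Bounding the residual of Algorithm 1

**Lemma 2.5.** *Suppose that $|w_a-w_b|\le|d_a-d_b|$ for all $a,b$ and that $nN(\epsilon+u)$ is small, where $\epsilon=\|F\|_w$. Then Algorithm 1 stops after at most $N$ rotations. Let $Q$ be the orthogonal polar factor of the computed $Z$, and let $\Lambda$ be the exact sum $D+\Phi$. Then*
$$\nu(Z)\le2,\qquad\nu(Q)\le4,\qquad\nu(Z^TZ-I)\le CNu,\qquad\|\Lambda-D\|_w\le Cn\epsilon,$$
*and*
$$\|Q^T(D+F)Q-\Lambda\|_w\le CnNu\,\epsilon.\tag{2.6}$$

*Proof.* Let $F_k,Z_k$ be the computed matrices after $k$ rotations, and let $B_k=D+F_k$. Put $\phi=100n\epsilon$, so that $N\phi$ is small.

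*One rotation.* Assume that $\|F_k\|_w\le\phi$, and let $g=\sqrt{w_iw_j}$. Then
$$|\beta|\le\phi g,\qquad|f_{ii}|+|f_{jj}|\le\phi(w_i+w_j)\le\phi(2g+|d_i-d_j|).$$
The computed value $\widehat\delta$ satisfies
$$|\widehat\delta-\delta|\le Cu\big(|d_i-d_j|+|f_{ii}|+|f_{jj}|\big),$$
and therefore $|\widehat\delta|\ge|d_i-d_j|/2-3\phi g$.

Let $t,c,G$ be the exact quantities defined by $\beta$ and $\widehat\delta$. Their formulas involve no cancellation, so $t$, $c$, and $ct$ are computed with relative errors at most $Cu$. We have $|t|\le1$ and $t\widehat\delta=\beta(1-t^2)$. Thus $|t\widehat\delta|\le\phi g$, which gives
$$|t|\,|d_i-d_j|\le8\phi g.\tag{2.7}$$
Since $|(w_i/w_j)^{\pm1/2}-1|\le|w_i-w_j|/g\le|d_i-d_j|/g$, it follows that
$$\nu(G)\le1+8\phi,\qquad\nu(|G|)\le2,\qquad\|[D,G]\|_w\le12\phi,\qquad|t|g\le2\min\{w_i,w_j\}.\tag{2.8}$$

Put $\gamma=\beta(1-t^2)-t\delta=t(\widehat\delta-\delta)$. By (2.7), $|\gamma|\le Cu\phi g$. Direct multiplication shows that the $(i,j)$, $(i,i)$, and $(j,j)$ entries of $G^TB_kG$ are
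$$c^2\gamma,\qquad d_i+f_{ii}+t\beta+c^2t\gamma,\qquad d_j+f_{jj}-t\beta-c^2t\gamma.$$
The algorithm omits the terms containing $\gamma$. It updates $f_{ii}$ with error at most $Cu(|f_{ii}|+|t\beta|)$, and likewise $f_{jj}$. By the last inequality in (2.8), the total errors in these three entries are at most $Cu\phi g$, $Cu\phi w_i$, and $Cu\phi w_j$. Outside the pivot block, the errors are bounded by $Cu|G|^T|F'||G|$. Hence
$$B_{k+1}=G^TB_kG+E,\qquad\|E\|_w\le Cu\phi.\tag{2.9}$$

*Termination.* Let $o_k$ be the $w$-norm of the off-diagonal part of $F_k$, and let $b_k=|\beta|/g$. Allowing for the inexact evaluation of $\mu$, the pivot rule gives $b_k\ge o_k/(4n)$. As $\|F'\|_w^2=o_k^2-2b_k^2$, we have
$$o_{k+1}\le\big(1+C(\phi+u)\big)\,o_k\,(1-b_k^2/o_k^2).$$
By the smallness hypothesis, $C(\phi+u)\le1/(32n^2)\le b_k^2/(2o_k^2)$. Therefore
$$o_k-o_{k+1}\ge\frac{b_k^2}{2o_k}\ge\frac{b_k}{8n}\ge\frac{o_k}{32n^2}.\tag{2.10}$$

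Suppose that $\|F_l\|_w\le\phi$ for all $l\le k<N$. Summing (2.10) gives $\sum_{l\le k}b_l\le8n\epsilon$. By (2.8), rotation $l$ adds at most $5b_l$ to the $w$-norm of the diagonal part, and rounding multiplies that norm by at most $1+u$. So
$$\|F_{k+1}\|_w\le\epsilon+(1+u)^N(\epsilon+40n\epsilon)\le\phi.$$
By induction, (2.7)–(2.10) hold throughout the first $N$ rotations. After $N$ rotations we would have $\mu(F_N)\le o_N\le u\,o_0/(4n)\le u\mu(F_0)/4$, so the loop ends by then. On exit, $o_k\le4nu\epsilon$.

*The accumulated product.* We have $Z_{k+1}=Z_kG+E'$, where $|E'|\le Cu|Z_k||G|$ and only columns $i,j$ of $E'$ are nonzero. Estimating these two columns after either scaling gives $\nu(E')\le Cu\,\nu(Z_k)$. Thus
$$\nu(Z_k)\le(1+8\phi+Cu)^N\le2,$$
and every product of consecutive exact rotations obeys the same bound. Hence $Z$ differs from the exact orthogonal product by at most $CNu$ in the norm $\nu$, and $\nu(Z^TZ-I)\le CNu$. With $Z=QH$, the binomial series gives $\nu(H^{\pm1}-I)\le CNu$, so $\nu(Q)\le4$.

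*The residual.* Although $E'$ is of order $u$, its commutator with $D$ is much smaller. Indeed, $|d_a-d_b|\le|d_a-d_l|+|d_l-d_b|$ implies
$$|[D,E']|\le Cu\big(|[D,Z_k]|\,|G|+|Z_k|\,|[D,G]|\big).\tag{2.11}$$
Let $R_k=B_0Z_k-Z_kB_k$. Then $[D,Z_k]=R_k-F_0Z_k+Z_kF_k$ has $w$-norm at most $\|R_k\|_w+4\phi$. Each column of $[D,G]$ has at most one nonzero entry, so the second product in (2.11) has $w$-norm at most $\nu(Z_k)\|[D,G]\|_w\le24\phi$. Therefore
$$\|[D,E']\|_w\le Cu(\|R_k\|_w+\phi).$$
By (2.9),
$$R_{k+1}=R_kG-Z_kGE+[D,E']+F_0E'-E'F_{k+1},$$
and hence $\|R_{k+1}\|_w\le(1+8\phi+Cu)\|R_k\|_w+Cu\phi$. Since $R_0=0$, we obtain $\|R_k\|_w\le CNu\phi$.

Discarding the final off-diagonal part shows that $R=B_0Z-Z\Lambda$ satisfies $\|R\|_w\le CnNu\epsilon$. Finally, (2.5) gives $(1-\nu(H-I))\|M\|_w\le\nu(Q)\|R\|_w$, which proves (2.6). ∎

#### 2.2.3. Bounding the effect of one pass

For $Y=[y_1,\dots,y_n]$ and $s\ge0$ with every $\|y_a\|_2^2+s>0$, define
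$$\omega_s(Y)^2=\sum_{a\ne b}\frac{(y_a^Ty_b)^2}{(\|y_a\|_2^2+s)(\|y_b\|_2^2+s)}.$$
Thus $\omega_0$ measures the cosines between the columns.

**Lemma 2.6.** *Assume (C1) and $\omega_s(Y)\le1/p_1$. A pass with shift $s$ returns a matrix $Y_+$ within rowwise distance $Cn^{5/2}u_h$ of $Y$, and*
$$\omega_s(Y_+)\le\tfrac12p_1u\,\omega_s(Y)+Cn^3u_h\le\frac{\theta}{2p_1}.\tag{2.12}$$

*Proof.* Write $\omega=\omega_s(Y)$. The entry $y_a^Ty_b$ is computed with error at most $Cnu_h\|y_a\|_2\|y_b\|_2$. Hence
$$\|Y^TY-D-F\|_w\le C(u\omega+n^2u_h),\qquad\epsilon=\|F\|_w\le2\omega+Cn^2u_h,$$
and $\|YW^{-1/2}\|_2\le2$. For large $C_1$, condition (C1) makes $nN(\epsilon+u)$ small. So Lemma 2.5 applies, and $\nu(Z^TZ-I)\le\theta/2$.

The full binomial series yields $Q=Z(Z^TZ)^{-1/2}$. Its coefficients have modulus at most $1$, so truncation changes $Q$ by at most $C\theta^q\le Cu_h$ in the norm $\nu$. Forming $Z^TZ-I$, each Horner step, and the multiplication by $Z$ each contribute at most $Cn^2u_h$. Each Horner step also multiplies the earlier errors by a matrix of $\nu$-norm at most $1/2$. Hence $\nu(\widehat Q-Q)\le Cn^2u_h$, and
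$$Y_+=YQ+\Delta,\qquad|\Delta|\le|Y|J,\qquad J=|\widehat Q-Q|+Cnu_h|\widehat Q|.$$
By (2.4), $\|J\|_2\le\nu(J)\le Cn^{5/2}u_h$. This proves the rowwise statement.

It also gives $\|\Delta W^{-1/2}\|_F\le\|YW^{-1/2}\|_F\,\nu(J)\le Cn^3u_h$, while $\|YQW^{-1/2}\|_2\le8$. Together with (2.6), these estimates yield
$$\|Y_+^TY_+-\Lambda\|_w\le CnNu\,\omega+Cn^3u_h.$$
Both this quantity and $\|\Lambda-D\|_w$ are small, so $\|Y_+e_a\|_2^2+s\ge w_a/2$. Therefore $\omega_s(Y_+)\le2\|Y_+^TY_+-\Lambda\|_w$. For large $C_1$ this is the first inequality in (2.12). The second follows from $Cn^3\le p_1/2$ and the definition of $\theta$. ∎

#### 2.2.4. Bounding the effect of the preconditioned start

From now on $K$ is a positive definite matrix. It is $A^TA$ in this section and $A$ in section 3.1. Put
$$\Gamma=\operatorname{diag}(k_{aa}^{1/2}),\qquad\chi=\|K^{-1/2}\Gamma\|_2,\qquad\eta(Y)=\|K^{-1/2}YY^TK^{-1/2}-I\|_F.$$
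The matrix $\Gamma^{-1}K\Gamma^{-1}$ has unit diagonal and smallest eigenvalue $\chi^{-2}$. So $1\le\chi^2\le\kappa_2^S(K)$, and $\chi\le\kappa_2^D(A)$ when $K=A^TA$. If $\eta(L)\le1/2$, then
$$\|\Gamma^{-1}L\|_F\le\sqrt{2n},\qquad\|L^{-1}\Gamma\|_2\le2\chi.\tag{2.13}$$

**Lemma 2.7.** *Assume (2.2) and $\eta(L)\le1/2$, and let $\xi=(\sqrt n\,p_0+n^{5/2})u\chi$ be small. The preconditioned start returns a matrix $Y_0$ within rowwise distance $Cn^{5/2}u_h$ of $L$, and $\omega_0(Y_0)\le C\xi$.*

*Proof.* The computed matrices satisfy
$$LX=\widetilde Y+\Delta_1,\qquad X+\Delta_2=Q'T,\qquad Y_0T=\widetilde Y+\Delta_3,$$
where $Q'$ is orthogonal and
$$|\Delta_1|\le Cnu_h|L||X|,\qquad\|\Delta_2\|_F\le Cn^2u_h\|X\|_F,\qquad|\Delta_3|\le Cnu_h|Y_0||T|.$$
Write $\widetilde Y=(L+\Delta L)\widetilde Q$ as in (2.2). By (2.13),
$$\|X-\widetilde Q\|_F\le\|L^{-1}\Delta L\|_F+\|L^{-1}\Delta_1\|_F\le C\chi\big(\sqrt n\,p_0u+n^2u_h\|X\|_2\big).$$
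Hence $\|X\|_2\le2$ and $\|T^TT-I\|_F\le C\xi$.

Because $T^{-T}$ is upper triangular and $|x-1|\le|x-1/x|$ for $x>0$, we have $|T-I|\le|T-T^{-T}|$. Also $T-T^{-T}=T^{-T}(T^TT-I)$, so $\|T-I\|_F\le C\xi$. The rowwise statement now follows by taking row norms in
$$Y_0=LQ'+(\Delta_3-\Delta_1-L\Delta_2)T^{-1}.$$

The entries of $\widetilde\Sigma$ are nonincreasing and $T$ is lower triangular. So $T'=\widetilde\Sigma T\widetilde\Sigma^{-1}$ satisfies $|T'-I|\le|T-I|$. With $X_0=Y_0\widetilde\Sigma^{-1}$, we have $|X_0T'-\widetilde V|\le Cnu_h|X_0||T'|$. It follows that $\|X_0\|_2\le2$ and $\|X_0-\widetilde V\|_F\le C\xi$. Thus $\omega_0(Y_0)=\omega_0(X_0)\le C\xi$. ∎

#### 2.2.5. Proof of Theorem 2.3

The last tool is a variant of the relative perturbation theorems of Eisenstat and Ipsen [7] and Li [11]. Appendix B contains a direct proof.

**Theorem 2.8.** *Let $K$ be positive definite, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ and orthogonal eigenvector matrix $V$. Let $Y=X\widehat\Sigma$ be square, where $\widehat\Sigma$ is a positive diagonal matrix with nonincreasing entries. If $\eta(Y)\le\alpha$ and $\|X^TX-I\|_F\le\alpha\le1/2$, then*
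$$\sin\angle(V_{\mathcal S},X_{\mathcal S})\le\frac{8\alpha}{\rho},\qquad\rho=\min_{k\in\mathcal S,\,j\notin\mathcal S}\frac{|\lambda_k-\lambda_j|}{\lambda_k+\lambda_j}.$$

Let $K=A^TA$. Let $Y_\ell$ and $s_\ell=\theta^\ell s_0$ be the iterate and the shift after $\ell$ passes. The matrix $AK^{-1/2}$ has orthonormal columns, and the backward error of step 1 satisfies $\|\Delta AK^{-1/2}\|_F\le Cmn^{3/2}u_h\chi$. Hence
$$\eta(L)\le Cmn^{3/2}u_h\chi.\tag{2.14}$$
By (C2), $\eta(L)+rn^3u_h\chi$ is small.

*Lemma 2.6 applies in every pass.* In case (a), $\omega_{s_0}(Y_0)\le\|L\|_F^2/s_0\le1/p_1$. In case (b), the same bound follows from Lemma 2.7 when $C_3$ is large. Since $\omega_{\theta s}(Y)\le\omega_s(Y)/\theta$, (2.12) gives $\omega_{s_\ell}(Y_\ell)\le1/p_1$ for all $\ell$ by induction.

Consequently $Y_\ell=(L+\Delta L)Q$ is within rowwise distance $Crn^{5/2}u_h$ of $L$ for $\ell\le r$. By (2.13), $\|K^{-1/2}\Delta L\|_F\le Crn^3u_h\chi$, and so
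$$\eta(Y_\ell)\le\eta(L)+Crn^3u_h\chi\le1/2.\tag{2.15}$$

*Convergence in case (a).* By (2.15), every column of every $Y_\ell$ has squared norm at least $\lambda_n/2$, and $s_0\le4np_1\lambda_1$. Let $\ell_0\ge1$ be the first index with $s_{\ell_0}\le\lambda_n/2$. Minimality gives $\theta^{1-\ell_0}\le8np_1\kappa_2(K)$. The hypothesis $16n\kappa_2(K)\theta^{r-1}\le u_h$ gives $\ell_0\le r$.

For $\ell\ge\ell_0$, we have $\omega_{s_\ell}\le\omega_0\le2\omega_{s_\ell}$ at all iterates. Thus $\omega_0(Y_{\ell_0})\le2/p_1$, and (2.12) gives $\omega_0(Y_{\ell+1})\le\theta\,\omega_0(Y_\ell)+Cn^3u_h$. Therefore
$$\omega_0(Y_r)\le16n\kappa_2(K)\theta^{r-1}+Cn^3u_h\le Cn^3u_h.$$

*Convergence in case (b).* All shifts are zero, so Lemma 2.7 and (2.12) give
$$\omega_0(Y_r)\le C\xi(p_1u)^r+Cn^3u_h.$$

*The output.* Sort the columns of $Y_r$ as in step 4. Let $\widehat\Sigma$ contain their computed norms, and put $X=Y_r\widehat\Sigma^{-1}$. Then $\|X^TX-I\|_F\le2\omega_0(Y_r)+Cn^{3/2}u_h$. Theorem 2.8 therefore applies with
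$$\alpha=\eta(L)+Crn^3u_h\chi+C\xi(p_1u)^r,$$
where the last term is absent in case (a). Since $|\widehat V-X|\le(u+2u_h)|X|$, Lemma A.1 yields
$$\varepsilon(\mathcal S)\le\sqrt{3|\mathcal S|}\,(u+2u_h)+\frac{8\alpha}{\rho}\le2\sqrt{|\mathcal S|}\,u+\frac{C\alpha}{\rho},\tag{2.16}$$
where we used $\rho\le1$. With $y=|\sigma_k-\sigma_j|/\sigma_k$,
$$\frac{|\sigma_k^2-\sigma_j^2|}{\sigma_k^2+\sigma_j^2}\ge\frac{|\sigma_k-\sigma_j|}{\sigma_k+\sigma_j}\ge\frac y{2+y}\ge\frac{\min\{2,y\}}4.$$
So $\rho\ge\operatorname{svrg}(A,\mathcal S)/4$. Inserting (2.14) into (2.16) proves (2.3) for large $C_2$ and $C_3$. ∎

## 3. Accuracy of the computed eigenvectors

### 3.1. Positive definite matrices

For a positive definite $A\in\mathbb R^{n\times n}$, we replace step 1 of Algorithm 2 by the Cholesky factorization $A=LL^T$ at precision $u_h$, and we set $m=n$ in (2.1).

**Theorem 3.1.** *Assume (C1) and $rp_2u_h\kappa_2^S(A)\le1$. The computed eigenvectors satisfy*
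$$\varepsilon(\mathcal S)\le2\sqrt{|\mathcal S|}\,u+\Big(rp_2u_h\kappa_2^S(A)+\tau\,\kappa_2^S(A)^{1/2}\Big)\Big(1+\frac1{\operatorname{evrg}(A,\mathcal S)}\Big)$$
*in each of the following cases.*

*(a) The plain start is used and $16n\kappa_2(A)\theta^{r-1}\le u_h$. Here $\tau=0$.*

*(b) The preconditioned start is used, (2.2) holds, and $p_1p_3u\,\kappa_2^S(A)^{1/2}\le1$. Here $\tau=p_3u(p_1u)^r$.*

*Proof.* Take $K=A$, so that $\chi^2\le\kappa_2^S(A)$. As $n^2u_h\chi^2$ is small, the Cholesky factorization succeeds, and $LL^T=A+\Delta A$ with $|\Delta a_{ij}|\le Cnu_h\sqrt{a_{ii}a_{jj}}$ [9, Thms. 10.5 and 10.7]. Hence $\eta(L)\le Cn^2u_h\chi^2$, and $\eta(L)+rn^3u_h\chi$ is small.

The derivation of (2.16) used no other property of step 1, so (2.16) holds here. Finally, $\lambda_k+\lambda_j\le|\lambda_k-\lambda_j|+2\sqrt{\lambda_k\lambda_j}$ gives $1/\rho\le1+2/\operatorname{evrg}(A,\mathcal S)$. ∎

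The eigenvector theorem of [22] has $u\kappa_2^S(\widetilde A)$ where Theorem 3.1 has $u_h\kappa_2^S(A)$, and its hypotheses imply $u_h\kappa_2^S(A)<u$. For $u_h=u^2$, case (b) shows that one pass is enough for $\kappa_2^S(A)$ up to order $u^{-2}$, apart from the factors $p_i$.

### 3.2. A variant with one high-precision product

When a bound in terms of the absolute gap
$$\operatorname{gap}(A,\mathcal S)=\min_{k\in\mathcal S,\,j\notin\mathcal S}|\lambda_k-\lambda_j|$$
is enough, most of the high-precision work can be omitted, and $A$ may be indefinite or singular. As in [19, Alg. 1], the only high-precision product is the one in the residual.

> **Algorithm 3.** Jacobi correction of a spectral decomposition.
>
> **Input:** A symmetric $A$, and a square $\widetilde Q$ and diagonal $D$ at precision $u$ with $\|\widetilde Q^T\widetilde Q-I\|_2\le p_0u$ and $\|A\widetilde Q-\widetilde QD\|_F\le p_0u\|A\|_2$, as returned by a backward stable solver.
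>
> **Output:** Computed eigenvectors $\widehat V$.
>
> 1. Compute $R=A\widetilde Q-\widetilde QD$ at precision $u_h$ and demote it.
> 2. Compute the symmetric part $F$ of $\widetilde Q^TR$ at precision $u$.
> 3. Obtain $Z$ and $\Phi$ from Algorithm 1 with equal weights.
> 4. Form $\widehat V=\widetilde QZ$ at precision $u$. Sort its columns by the entries of $D+\Phi$, evaluated at precision $u_h$.

**Theorem 3.2.** *Let $p_4=C_4nN(p_0+n^2)^2$ and assume that $p_4u\le1$. The output of Algorithm 3 satisfies*
$$\varepsilon(\mathcal S)\le p_4\Big(u+\frac{(u^2+u_h)\|A\|_2}{\operatorname{gap}(A,\mathcal S)}\Big).$$

*Proof.* Normalize the analysis so that $\|A\|_2=1$ and $W=I$, and put $\bar p=p_0+n^2$. Then $\|D\|_2\le2$. Let $\widetilde Q=Q_1H$ be the polar decomposition, let $M=Q_1^TAQ_1-D$, and let $R$ be the exact residual. Since $\|\widetilde Q-Q_1\|_2=\|H-I\|_2\le p_0u$, identity (2.5) gives
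$$\|M\|_F\le Cp_0u,\qquad\big\|M-\tfrac12(\widetilde Q^TR+R^T\widetilde Q)\big\|_F\le Cp_0^2u^2.$$
The rounding errors of steps 1 and 2 add at most $C(n^2u_h+n^{3/2}p_0u^2)$. Hence
$$\|F-M\|_F\le C(\bar p^2u^2+n^2u_h),\qquad\|F\|_F\le C\bar pu.$$

Lemma 2.5 now applies. Let $Q_2$ be the polar factor of $Z$, let $Q=Q_1Q_2$, and let $\widehat\Lambda$ be the computed $D+\Phi$. By (2.6),
$$A+\Delta A=Q\widehat\Lambda Q^T,\qquad\alpha:=\|\Delta A\|_F\le C(nN\bar p^2u^2+n^2u_h).$$
Also $\|\widehat V-Q\|_2\le C(p_0+N)u$, with the columns of both matrices in sorted order.

We finish with the argument of Davis and Kahan [3]. Weyl's inequality gives $|\widehat\lambda_k-\lambda_k|\le\alpha$, and $(\widehat\lambda_k-\lambda_j)v_j^Tq_k=v_j^T\Delta Aq_k$. If $\operatorname{gap}(A,\mathcal S)\ge2\alpha$, summing squares over $k\in\mathcal S$ and $j\notin\mathcal S$ gives
$$\sin\angle(V_{\mathcal S},Q_{\mathcal S})\le\frac{2\alpha}{\operatorname{gap}(A,\mathcal S)}.$$
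Otherwise this inequality is trivial. Lemma A.1 completes the proof. ∎

The hypotheses of the eigenvector theorem in [22] imply $(u^2+u_h)\kappa_2(A)\le u$. For positive definite $A$ we also have $\lambda_n/\operatorname{gap}(A,\mathcal S)\le1+2/\operatorname{evrg}(A,\mathcal S)$. Under those hypotheses, Theorem 3.2 therefore gives at most $2p_4u(1+1/\operatorname{evrg}(A,\mathcal S))$, with no factor $\kappa_2^S(\widetilde A)$. It uses one high-precision matrix product, whereas the algorithm of [22] uses two.

## 4. An exact example

The next result shows that no sharper analysis of the algorithms in [22] can give (1.4) for all the preconditioners they admit.

**Proposition 4.1.** *Let $u$ be small, let $u_h\le u^2$, and let $g$ be a power of two with $2u\le g\le1/2$. Put*
$$A_1=\begin{bmatrix}1&u\\0&1+g\end{bmatrix},\qquad A_2=\begin{bmatrix}1&u\\u&1+g\end{bmatrix},\qquad P=\begin{bmatrix}1&-u\\0&1\end{bmatrix}.$$
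*Apply the SVD algorithm of [22] to $A_1$, or its eigenvalue algorithm to $A_2$, with the preconditioner $P$. In both cases the preconditioned matrix has scaled condition number $1$, and $\varepsilon(\{2\})\ge u/(4g)$.*

*Proof.* All entries are floating-point numbers, and $\|P^TP-I\|_2\le2u$, so $P$ is admissible. We have
$$A_1P=\operatorname{diag}(1,1+g),\qquad P^TA_2P=\operatorname{diag}(1,1+g-u^2).$$
The zero entries are computed exactly. No rotation is performed, and both algorithms return $Pe_1=e_1$ for the smaller singular value or eigenvalue.

The angle $\vartheta$ between $e_1$ and the exact vector satisfies $\tan2\vartheta=2u/(2g+g^2+u^2)$ for $A_1$ and $\tan2\vartheta=2u/g$ for $A_2$. Both values lie in $[2u/(3g),1]$. The function $\sin(\frac12\arctan x)$ is concave on $[0,1]$, so $\sin\vartheta\ge\sin(\pi/8)\tan2\vartheta\ge u/(4g)$. ∎

Both matrices have condition number at most $2$ and relative gap at least $g/2$. For $u_h=u^2$, Theorems 2.3(a) and 3.1(a) with $r=6$ give an error of at most $2u+Cu^2/g\le Cu$ over the whole range of $g$. At $g=2u$, the error of the original algorithms is at least $1/8$.

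## 5. Conclusion

Under the stated smallness conditions, working-precision Jacobi rotations suffice to attain bounds of Demmel–Veselić type at the high precision $u_h$, apart from the final rounding of the vectors. The bounds apply to any set of singular values or eigenvalues that is separated from the rest. The proof rests on the commutator estimate (2.11), which holds uniformly in the gaps.

The results concern modified algorithms, and Algorithm 2 does more high-precision work than the algorithms of [22]. The factors $p_i$ are worst-case estimates whose absolute constants we have not evaluated, and we report no numerical experiments. Termination was proved for largest-element pivoting. A corresponding theorem for cyclic orderings, and an SVD bound for rank-deficient matrices, are not given here.

## References

1. Å. Björck and C. Bowie, *An iterative algorithm for computing the best estimate of an orthogonal matrix*, SIAM J. Numer. Anal., 8 (1971), pp. 358–364.
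2. Z.-H. Cao, J.-J. Xie, and R.-C. Li, *A sharp version of Kahan's theorem on clustered eigenvalues*, Linear Algebra Appl., 245 (1996), pp. 147–155.
3. C. Davis and W. M. Kahan, *The rotation of eigenvectors by a perturbation. III*, SIAM J. Numer. Anal., 7 (1970), pp. 1–46.
4. J. Demmel and K. Veselić, *Jacobi's method is more accurate than QR*, SIAM J. Matrix Anal. Appl., 13 (1992), pp. 1204–1245.
5. Z. Drmač, *A posteriori computation of the singular vectors in a preconditioned Jacobi SVD algorithm*, IMA J. Numer. Anal., 19 (1999), pp. 191–213.
6. Z. Drmač and K. Veselić, *New fast and accurate Jacobi SVD algorithm. I*, SIAM J. Matrix Anal. Appl., 29 (2008), pp. 1322–1342.
7. S. C. Eisenstat and I. C. F. Ipsen, *Relative perturbation techniques for singular value problems*, SIAM J. Numer. Anal., 32 (1995), pp. 1972–1988.
8. W. Gao, Y. Ma, and M. Shao, *A mixed precision Jacobi SVD algorithm*, ACM Trans. Math. Software, 51 (2025), Art. 5.
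9. N. J. Higham, *Accuracy and Stability of Numerical Algorithms*, 2nd ed., SIAM, Philadelphia, 2002.
10. N. J. Higham, F. Tisseur, M. Webb, and Z. Zhou, *Computing accurate eigenvalues using a mixed-precision Jacobi algorithm*, SIAM J. Matrix Anal. Appl., 46 (2025), pp. 2423–2448.
11. R.-C. Li, *Relative perturbation theory: II. Eigenspace and singular subspace variations*, SIAM J. Matrix Anal. Appl., 20 (1998), pp. 471–492.
12. R. Mathias, *Accurate eigensystem computations by Jacobi methods*, SIAM J. Matrix Anal. Appl., 16 (1995), pp. 977–1003.
13. T. Ogita and K. Aishima, *Iterative refinement for symmetric eigenvalue decomposition*, Japan J. Indust. Appl. Math., 35 (2018), pp. 1007–1035.
14. T. Ogita and K. Aishima, *Iterative refinement for symmetric eigenvalue decomposition II: Clustered eigenvalues*, Japan J. Indust. Appl. Math., 36 (2019), pp. 435–459.
15. T. Ogita and K. Aishima, *Iterative refinement for singular value decomposition based on matrix multiplication*, J. Comput. Appl. Math., 369 (2020), 112512.
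16. H. Rutishauser, *The Jacobi method for real symmetric matrices*, Numer. Math., 9 (1966), pp. 1–10.
17. N. Shao and Y. Nakatsukasa, *Accelerating preconditioned Jacobi methods via perturbation-inspired pivoting*, arXiv:2607.23187, 2026.
18. G. W. Stewart and J.-G. Sun, *Matrix Perturbation Theory*, Academic Press, Boston, 1990.
19. T. Terao and K. Ozaki, *Forward error-oriented iterative refinement for eigenvectors of a real symmetric matrix*, arXiv:2602.19090, 2026.
20. K. Veselić and V. Hari, *A note on a one-sided Jacobi algorithm*, Numer. Math., 56 (1989), pp. 627–633.
21. Z. Zhou, F. Tisseur, and M. Webb, *Computing accurate singular values using a mixed-precision one-sided Jacobi algorithm*, arXiv:2602.18134, 2026.
22. Z. Zhou, F. Tisseur, and M. Webb, *Computing accurate singular vectors and eigenvectors using mixed-precision Jacobi algorithms*, arXiv preprint, June 2026.

## Appendix A. Inequalities for angles between subspaces

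**Lemma A.1.** *For matrices of equal size and full column rank, $\sin\angle$ satisfies the triangle inequality. If $P_Y$ is the orthogonal projector onto the range of $Y$, then*
$$\sin\angle(X,Y)\le\frac{\|(I-P_Y)X\|_2}{\sigma_{\min}(X)}\le\frac{\|X-Y\|_2}{\sigma_{\min}(X)}.$$

*Proof.* For subspaces of equal dimension, $\sin\angle(X,Y)=\|P_X-P_Y\|_2=\|(I-P_Y)P_X\|_2$ [18, sect. I.5]. The first expression gives the triangle inequality. In the second, use $P_X=XX^\dagger$ and $(I-P_Y)Y=0$. ∎

## Appendix B. Proof of Theorem 2.8

We may assume that $\rho\ge2\alpha$, since otherwise the bound exceeds $1$. Let $\Lambda=\operatorname{diag}(\lambda_k)$ and put
$$P_1=V^TX,\qquad P_2=\Lambda^{-1/2}P_1\widehat\Sigma,\qquad E_i=P_i-P_i^{-T}.$$
The hypotheses say that $\|P_1^TP_1-I\|_F\le\alpha$ and $\|P_2P_2^T-I\|_F\le\alpha$. So the squared singular values of both matrices lie in $[1-\alpha,1+\alpha]$, and $\|E_i\|_F\le\sqrt2\,\alpha$.

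Since $\widehat\Sigma=P_1^{-1}\Lambda^{1/2}P_2$, the ratio $\widehat\sigma_k^2/\lambda_k$ lies between $(1-\alpha)/(1+\alpha)$ and its reciprocal. The function
$$d(a,b)=\frac{|a-b|}{a+b}=\tanh\big(\tfrac12|\ln(a/b)|\big)$$
is a metric on the positive reals, because $\tanh$ is increasing and subadditive on $[0,\infty)$. We have shown that $d(\widehat\sigma_k^2,\lambda_k)\le\alpha$. Hence $d(\widehat\sigma_k^2,\lambda_j)\ge\rho/2$ for $k\in\mathcal S$ and $j\notin\mathcal S$.

For such a pair, let $x=\widehat\sigma_k/\sqrt{\lambda_j}$. From $P_2^{-T}=\Lambda^{1/2}P_1^{-T}\widehat\Sigma^{-1}$ we obtain
$$(x^2-1)(P_1)_{jk}=x(E_2)_{jk}-(E_1)_{jk}.$$
As $|x^2-1|\ge(x^2+1)\rho/2$, it follows that
$$|(P_1)_{jk}|\le\frac2\rho\big(|(E_1)_{jk}|+|(E_2)_{jk}|\big).$$
The block of $P_1$ with rows outside $\mathcal S$ and columns in $\mathcal S$ therefore has Frobenius norm at most $4\sqrt2\,\alpha/\rho$. Lemma A.1 and $\sigma_{\min}(X_{\mathcal S})\ge1/\sqrt2$ complete the proof. ∎
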